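# Learning Gaussians from Incomplete Data with a Sample Size Independent of the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm that learns a Gaussian $\mathcal N(\mu,\Sigma)$ in $\mathbb R^d$ from samples whose entries are missing completely at random, under an arbitrary and unknown distribution of missingness patterns. It learns the law of the observed data to total variation distance $\alpha$ from $\tilde O(d^2/\alpha^2+d^{5/2}/\alpha)$ samples, however ill-conditioned $\Sigma$ is. For $\alpha\le d^{-1/2}$ this matches, up to logarithms, the number of samples needed when nothing is missing. To our knowledge, earlier efficient estimators need a number of samples that is polynomial in the condition number or exponential in $d$. Our main tool is a preconditioner that runs a damped form of EM on a single batch of data, together with a bound on its overfitting that does not depend on the number of iterations.

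## 1 Introduction

Fitting a multivariate Gaussian to a table with missing entries is a classical task in statistics, and one of the original examples of the EM algorithm [DLR77]. We study its basic version, in which entries are *missing completely at random* [Rub76]. Each sample is a pair $(S,X_S)$. Here $X\sim\mathcal N(\mu,\Sigma)$, and the *pattern* $S\subseteq[d]$ of observed coordinates is drawn independently of $X$ from an unknown distribution $\mathcal D$.

The parameters need not be identifiable, because two coordinates might never be observed together. The law of the observed data always is. We therefore measure the error of an estimate by

$$
\mathrm{TV}_{\mathcal D}(\hat\mu,\hat\Sigma)=\mathbb E_{S\sim\mathcal D}\; d_{\mathrm{TV}}\big(\mathcal N(\mu_S,\Sigma_{SS}),\,\mathcal N(\hat\mu_S,\hat\Sigma_{SS})\big).
$$

This quantity controls any inference about a future incomplete record, such as predicting one of its entries from the others.

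With complete data, $\tilde\Theta(d^2/\alpha^2)$ samples are necessary and sufficient for error $\alpha$ [ABH+20], whatever $\Sigma$ is. With incomplete data there are three standard approaches, and none of them has such a guarantee.

1. *Fit each pattern separately.* If each entry is missing with probability $1/2$, this takes exponentially many samples.
2. *Estimate each $\Sigma_{jk}$ from the samples that contain both coordinates.* This gives additive error, whereas total variation requires small relative error in every observed direction. The sample size is then polynomial in the condition number, even for $d=2$.
3. *Maximize the likelihood.* The likelihood is not concave. It can be unbounded, and it can have several local maxima [Mur77].

Ill-conditioning means that some variables nearly determine others, which is when a missing value is most predictable. Its limiting case is low-rank matrix completion with an arbitrary sampling pattern. The usual remedy is to apply a linear map that makes the data nearly isotropic, but a linear map cannot be applied to a vector with missing entries. This leaves the following question.

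> Can every Gaussian be learned from incomplete data in polynomial time, with a number of samples that depends only on $d$ and $\alpha$?

### 1.1 Results

We show that it can.

**Theorem 1.1 (Informal).** *There is an algorithm with the following guarantee for every pattern distribution $\mathcal D$ and every Gaussian with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ and $\|\mu\|\le\kappa$. Given $\kappa$ and*

$$
\tilde O\left(\frac{d^2}{\alpha^2}+\frac{d^{5/2}}{\alpha}\right)
$$

*samples, it runs in time $\mathrm{poly}(d,1/\alpha,\log\kappa)$ and returns $(\hat\mu,\hat\Sigma)$ with $\mathbb E\,\mathrm{TV}_{\mathcal D}(\hat\mu,\hat\Sigma)\le\alpha$. The notation $\tilde O$ hides only powers of $\log(d/\alpha)$.*

The bound $\kappa$ affects the running time alone, so it can be exponentially loose. The theorem extends to arbitrary linear measurements in place of coordinates. Its covariance guarantee also holds for linear images of independent sub-Gaussian variables (Theorem 6.1). For singular $\Sigma$, we recover the linear relations among observed coordinates to any precision, with a sample size that does not depend on the precision (Corollary 6.3).

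| Estimator | Samples | Requirement on $\mathcal D$ |
|---|---|---|
| Empirical mean and covariance | $d^2/\alpha^2$ (optimal) | nothing is missing |
| One fit per pattern | $2^d d^2/\alpha^2$ | none |
| Pairwise moments | $\mathrm{poly}(\kappa)\,d^2/\alpha^2$ | every pair is observed with constant probability |
| Theorem 1.1 | $d^2/\alpha^2+d^{5/2}/\alpha$ | none |

*Table 1: Samples sufficient for $\mathrm{TV}_{\mathcal D}\le\alpha$, omitting powers of $\log(d/\alpha)$.*

Our bound is optimal up to logarithms when $\alpha\le d^{-1/2}$, and is always within $\tilde O(\sqrt d)$ of optimal. We do not know whether efficient algorithms need the second term.

### 1.2 Overview of Techniques

Appending a constant coordinate reduces the problem to $\mu=0$. Although we cannot transform the data, we can whiten each sample by the corresponding block $U_{SS}$ of a common matrix $U$. Call a direction within a pattern *loose* if $U$ overestimates its variance by more than a factor of two. We want a matrix $U$ that dominates $\Sigma$ up to a factor $O(d)$ and has no loose direction on most patterns.

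**Theorem 1.2 (Informal).** *From $O(\log n)$ batches of $n$ samples, in time $\mathrm{poly}(n,\log\kappa)$, one can compute $U\succ0$ such that $\mathrm{tr}(U^{-1}\Sigma)\le 2d$, and $U_{SS}\preceq2\Sigma_{SS}$ for all but an $\tilde O(d^{5/2}/n)$ fraction of patterns.*

Given such a $U$, a logarithmic number of rounds of weighted least squares finishes the job. Each round uses a new batch and gains a factor of two. Starting these rounds from $\kappa I$ would take $\log\kappa$ batches, so the preconditioner has to reuse its data.

Let $\ell(M)$ be the negative log-likelihood of a candidate covariance $M$, scaled by two. In expectation, $\langle\nabla\ell(M),M-\Sigma\rangle$ is the sum over samples of the squared relative error of $M$ on the observed block. If this held for all $M$ on the actual data, every stationary point would be a good estimate.

The obstacle is overfitting. With $d^2$ parameters, $M$ can underestimate the variance in about $d^2$ observed directions without producing a large residual in any of them. A direction underestimated by a factor $r$ lowers the inner product by about $r$, and $r$ can be as large as $\mathrm{poly}(\kappa)$. We handle this in two steps.

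First, we add a log-determinant barrier and run natural gradient descent with the scalar part of each step halved. This update preserves the inequality $\mathrm{tr}(M^{-1}\Sigma)\le2d$, even though the algorithm cannot evaluate it. Hence $r\le 2d$, and the descent ends with $\tilde O(d^3)$ loose directions in the whole batch. In particular, only $\tilde O(d^{5/2})$ samples have more than $\sqrt d$ loose directions.

Second, we use new data to estimate each remaining block in all but $\sqrt d$ of its directions. We then repeat the descent with those directions *anchored* to their estimates. Under this constraint, the badly underestimated directions of $M$ can be described by a few eigenvectors and a low-rank random sketch of $M$. That description has far fewer than $d^2$ parameters, so it cannot overfit as much. The number of loose directions drops to $\tilde O(d^{5/2})$.

### 1.3 Related Work

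**Covariance estimation with missing data.** Estimators built from pairwise moments have sharp guarantees in additive norms [LW12, Lou14, CZ16]. Bhattacharyya, Daskalakis, Gouleakis and Wang [BDGW25] learn Gaussians in total variation under self-censoring, assuming that every pair of coordinates is observed often enough. Verchand, Pensia, Haque and Kuditipudi [VPHK26] study statistical and computational limits when missingness can depend on the data. The last two works allow mechanisms that we do not, so their results are incomparable to ours. For prediction with missing covariates, pattern-by-pattern estimators have risk exponential in $d$ for general pattern distributions [ABDS22].

**Likelihood methods.** General theory gives convergence of EM to a stationary point [Wu83], or to the truth from a warm start [BWY17]. Our model is a linear covariance model. For these, iterated weighted least squares goes back to Anderson [And73], and Zwiernik, Uhler and Richards [ZUR17] identify a region of concavity when enough complete observations are available. Our barrier has the form of the boundary-avoiding Wishart prior of [CGR+15].

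**Matrix completion.** Pimentel-Alarcón, Boston and Nowak [PBN16] characterize the sampling patterns that determine a generic low-rank matrix. Completion is computationally hard in the worst case [HMRW14]. Corollary 6.3 permits any distribution of patterns and needs no incoherence, but it assumes Gaussian columns that are independent of their patterns.

**Removing condition numbers from sample complexity.** In private estimation from complete data, Kamath, Li, Singhal and Ullman [KLSU19] reduce the condition number by a constant factor per round, as our Section 3 does. Kamath, Mouzakis, Singhal, Steinke and Ullman [KMS+22] remove the resulting $\log\kappa$ by placing a coarse preconditioner before a fine one. We use the same division of labor, with a different coarse step. We also use the counting of sign patterns to bound the complexity of real-parameter families [GJ95], and the exchangeability bound on leverage scores from [CLM+15].

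### 1.4 Organization of the Paper

Section 2 sets out the model and the concentration bounds. Section 3 gives the least-squares refinement. Section 4 proves the bounds on overfitting, and Section 5 uses them to build the preconditioner. Section 6 presents the final estimator.

## 2 Preliminaries

### 2.1 Model and Notation

We work in a more general model. Let $X=\Gamma g$, where $g\in\mathbb R^d$ has independent coordinates with mean zero, variance one and sub-Gaussian norm $O(1)$. Let $\Sigma=\Gamma\Gamma^\top$, and assume that $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ for a known $\kappa\ge3$.

A *pattern* is a matrix $A$ with $d$ columns and orthonormal rows. A sample is $(A,y)$, where $y=AX$ and $A\sim\mathcal D$ is independent of $X$. A *batch* consists of $n$ independent samples $(A_i,y_i)$, and $k_i$ denotes the number of rows of $A_i$.

We write $L=\log n$, and use $C,c$ for positive constants that may change from line to line. We assume $n\ge Cd^{5/2}$, since otherwise our main bounds are trivial. "With high probability" means with probability $1-O(1/n)$. The norm $\|\cdot\|$ of a matrix is its operator norm. Running time counts real arithmetic operations and symmetric eigendecompositions.

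When $AMA^\top\succ0$, define

$$
\|\Delta\|_{A,M}=\big\|(AMA^\top)^{-1/2}A\Delta A^\top(AMA^\top)^{-1/2}\big\|_F .
$$

If $AMA^\top\preceq s\,AM'A^\top$, then $\|\Delta\|_{A,M'}\le s\|\Delta\|_{A,M}$.

**Definition 2.1.** Let $M\succ0$.

- $M$ is *safe* if $\mathrm{tr}(M^{-1}\Sigma)\le2d$. This implies $\Sigma\preceq 2dM$.
- The *ratios* of $M$ on $A$ are the eigenvalues of $(AMA^\top)^{-1}A\Sigma A^\top$.
- $\mathrm{lo}(A;M)$ is the number of ratios below $1/2$. Equivalently, it is the number of negative eigenvalues of $A(2\Sigma-M)A^\top$.

### 2.2 Useful Inequalities

Write $\mathbf g$ for the concatenation of the vectors $g_i$ underlying a batch.

**Fact 2.2 (Hanson–Wright [RV13]).** *For symmetric $Y$ and $u>0$, with probability at least $1-2e^{-u}$,*

$$|\mathbf g^\top Y\mathbf g-\mathrm{tr}\,Y|\le C\big(\|Y\|_F\sqrt u+\|Y\|u\big).$$

**Fact 2.3 ([War68, PR93]).** *Any $s$ real polynomials of degree at most $D\ge1$ in $v$ variables realize at most $(CsD)^v$ sign vectors in $\{-,0,+\}^s$.*

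**Fact 2.4 (Relative VC bound, see [BBL05, Theorem 5.1]).** *Suppose that a class of sets has at most $e^u$ distinct traces on any $2n$ points. With high probability, every set in the class has probability at most twice its empirical frequency in $n$ samples, plus $C(u+L)/n$.*

**Fact 2.5 (See [Ver18, Theorem 4.6.1]).** *Fix at most $n$ subspaces of $\mathbb R^d$, each of dimension at most $q$. Let $\Omega$ be a $d\times q'$ matrix with independent $\mathcal N(0,1/q')$ entries, where $q'=\lceil C(q+L)\rceil$. With positive probability, $\frac12\|x\|^2\le\|\Omega^\top x\|^2\le2\|x\|^2$ on all of these subspaces.*

We also use the standard fact that an $s$-Lipschitz real function, applied to symmetric matrices through their eigenvalues, is $s$-Lipschitz in Frobenius norm.

A net over candidate covariances would have size depending on $\kappa$. We avoid this by taking nets over bounded functions of the candidates.

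**Definition 2.6.** A fixed family of matrices of size at most $nd\times nd$ is *$v$-tame*, for $1\le v\le n^3$, if it has the form $\{f(\pi(\theta)):\theta\in\Theta\}$ with $\Theta\subseteq\mathbb R^v$, where:

- $\pi$ has $n^{O(1)}$ coordinates, each a ratio of polynomials of degree $n^{O(1)}$ that is defined and bounded by $n^{O(1)}$ on $\Theta$;
- $f$ is $n^{O(1)}$-bounded and $n^{O(1)}$-Lipschitz on $\pi(\Theta)$.

**Lemma 2.7.** *With probability $1-O(n^{-3})$, every member $Y$ of a $v$-tame family satisfies*

$$
\tfrac12\|Y\|_F^2-C\|Y\|^2vL-1\le\|Y\mathbf g\|^2\le2\|Y\|_F^2+C\|Y\|^2vL+1, \tag{1}
$$

*and every symmetric member satisfies*

$$
|\mathbf g^\top Y\mathbf g-\mathrm{tr}\,Y|\le C\big(\|Y\|_F\sqrt{vL}+\|Y\|vL\big)+1. \tag{2}
$$

*Proof.* Compare each coordinate of $\pi(\theta)$ with each point of a grid of spacing $n^{-C}$ that covers its range. These comparisons are determined by the signs of $n^{O(1)}$ polynomials of degree $n^{O(1)}$. By Fact 2.3 they split $\Theta$ into $e^{O(vL)}$ classes. One member from each class gives an $n^{-10}$-net of the family in Frobenius norm.

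Apply Fact 2.2 with $u=CvL$ to the net, and use $\|\mathbf g\|^2\le n^3$ to pass to the whole family. This proves (2). For (1), apply (2) to the tame family $\{Y^\top Y\}$, and use $\|Y^\top Y\|_F\le\|Y\|\|Y\|_F$ and the AM–GM inequality. ∎

## 3 Refinement

This section shows how to use a safe matrix $U$. We estimate $\Sigma$ in the norm defined by $\Sigma+\theta U$, and halve $\theta$ in each round. A pattern is abandoned once its leverage shows that the current batch says too little about it.

> **Algorithm 1: $\mathrm{Refine}(U)$**
>
> Set $T=\lceil\log_2(2dn^2)\rceil$, $\theta_t=2d\cdot2^{-t}$ and $S_0=0$. Let $\mathcal G_0$ contain all patterns. Write $N_t(A)=A(S_t+\theta_tU)A^\top$.
>
> For $t=0,\dots,T-1$:
>
> 1. For $A\in\mathcal G_t$, define the map $\mathcal L_A(S)=N_t(A)^{-1/2}ASA^\top N_t(A)^{-1/2}$ on symmetric matrices, and let $H_A=\mathcal L_A^*\mathcal L_A$. For other $A$, let $H_A=0$.
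> 2. Draw a new batch and keep the samples with $A_i\in\mathcal G_t$. Put $z_i=N_t(A_i)^{-1/2}y_i$. Let $S_{t+1}$ minimize $\sum_i\|\mathcal L_{A_i}(S)-z_iz_i^\top\|_F^2$ over symmetric $S$.
> 3. Put $H=\sum_iH_{A_i}$. Let $h(A)=\mathrm{tr}(H_AH^+)$ if $\mathrm{range}\,H_A\subseteq\mathrm{range}\,H$, and $h(A)=\infty$ otherwise.
> 4. Let $\mathcal G_{t+1}=\{A\in\mathcal G_t:h(A)\le c/L^2,\ N_{t+1}(A)\succ0\}$.
>
> Return $(S_T,\mathcal G_T)$.

Membership in $\mathcal G_T$ can be decided in polynomial time. From now on we write $\theta=\theta_T\le n^{-2}$.

**Theorem 3.1.** *Let $U$ be safe, let $(S,\mathcal G)=\mathrm{Refine}(U)$, and put $\delta(A)=\|S-\Sigma\|_{A,\Sigma+\theta U}$. On an event of high probability, there is a set $\mathcal X$ with $\mathcal D(\mathcal X)\le n^{-4}$ such that $\delta(A)\le1/100$ for all $A\in\mathcal G\setminus\mathcal X$. With expectations restricted to this event,*

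$$
\mathbb E\,\mathcal D(\mathcal G^c)\le\frac{Cd^2L^3}{n},\qquad
\mathbb E\int_{\mathcal G\setminus\mathcal X}\delta^2\,d\mathcal D\le\frac{Cd^2L^2}{n}.
$$

*Proof.* Let $\Sigma_t=\Sigma+\theta_tU$. Call $A$ *valid at $t$* if $\frac12A\Sigma_tA^\top\preceq N_t(A)\preceq2A\Sigma_tA^\top$. Every pattern is valid at $0$, because $\Sigma\preceq\theta_0U$.

Consider round $t$. Condition on the earlier rounds and on the current patterns, and suppose that all kept patterns are valid at $t$. The error $\Delta=S_{t+1}-\Sigma$ satisfies the normal equations

$$H\Delta=\sum_i\mathcal L_{A_i}^*\big(z_iz_i^\top-\mathbb Ez_iz_i^\top\big).$$

Fix $A\in\mathcal G_t$ with $h(A)<\infty$. Write $H_A=\sum_ja_j\otimes a_j$, with at most $d^2$ terms and each $a_j\in\mathrm{range}\,H$. Then

$$\langle a_j,\Delta\rangle=\sum_i\big\langle\mathcal L_{A_i}(H^+a_j),\,z_iz_i^\top-\mathbb Ez_iz_i^\top\big\rangle .$$

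This is a centered quadratic form in $\mathbf g$. Since $\mathbb Ez_iz_i^\top\preceq2I$, its matrix has squared Frobenius norm at most $4\langle a_j,H^+a_j\rangle$. By Fact 2.2, with probability $1-n^{-10}$,

$$
\|\mathcal L_A(\Delta)\|_F^2=\sum_j\langle a_j,\Delta\rangle^2\le CL^2h(A). \tag{3}
$$

By Markov's inequality, with probability $1-n^{-5}$ the patterns that violate (3) have mass at most $n^{-5}$. Add them to $\mathcal X$.

Suppose that $A\in\mathcal G_{t+1}$ is valid at $t$ and satisfies (3). Then $N_t(A)\preceq4A\Sigma_{t+1}A^\top$, so for $c$ small enough

$$
\|\Delta\|_{A,\Sigma_{t+1}}^2\le16CL^2h(A)\le10^{-4}. \tag{4}
$$

In particular $A$ is valid at $t+1$. With high probability none of the $O(nL)$ later patterns falls in the part of $\mathcal X$ already defined, so the induction continues through all rounds.

It remains to bound $h$. Let $A\sim\mathcal D$ be an additional pattern, and let $h'=\mathrm{tr}(H_A(H+H_A)^+)$. The analogous quantities for the $n+1$ patterns are exchangeable and sum to at most $d^2$, so $\mathbb Eh'\le d^2/n$. Diagonalizing $H$ and $H_A$ simultaneously shows that $h'\ge\frac12\min(1,h(A))$. Hence

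$$\mathbb E\min(1,h(A))\le2d^2/n.$$

Each of the $O(L)$ rounds therefore abandons expected mass $O(d^2L^2/n)$, which gives the first bound. The second follows from (4) in the last round. ∎

## 4 Bounds on Overfitting

Throughout this section we fix at most $n$ patterns $A_i$, and only $\mathbf g$ is random. Define

$$
\ell(M)=\sum_i\Big[\log\det(A_iMA_i^\top)+y_i^\top(A_iMA_i^\top)^{-1}y_i\Big],\qquad
\mathrm{Lo}(M)=\sum_i\mathrm{lo}(A_i;M).
$$

We will show that the *slope* $\langle\nabla\ell(M),M-\Sigma\rangle$ is large whenever $\mathrm{Lo}(M)$ is large.

The analysis uses coordinates in which the truth is isotropic. Let $\tilde M=\Gamma^{-1}M\Gamma^{-\top}$, let $E_i$ be the row space of $A_i\Gamma$, and let

$$R_i=\Gamma^\top A_i^\top(A_iMA_i^\top)^{-1}A_i\Gamma .$$

On $E_i$, the matrix $R_i$ is the inverse of the compression of $\tilde M$ to $E_i$, and its eigenvalues are the ratios of $M$ on $A_i$. It vanishes on $E_i^\perp$. For safe $M$ we have $\mathrm{tr}\,\tilde M^{-1}\le2d$ and $\|R_i\|\le2d$. Differentiating $\ell$ gives

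$$
\langle\nabla\ell(M),M-\Sigma\rangle=\sum_ig_i^\top(R_i^2-R_i)g_i-\sum_r(r-1). \tag{5}
$$

Here and below, $\sum_r$ runs over the ratios of $M$ on all the $A_i$, with multiplicity.

### 4.1 Arbitrary Safe Matrices

**Lemma 4.1.** *Fix $\tau\ge4$. With high probability, every safe $M$ satisfies*

$$\langle\nabla\ell(M),M-\Sigma\rangle\ge\tfrac18\mathrm{Lo}(M)-\sum_{r>\tau}r-C\tau d^2L .$$

*Proof.* For $r\ge0$ let $\varphi(r)=\min(r,\tau)\min(r-1,3)$. This function is $7$-Lipschitz and vanishes at $0$. It satisfies $\varphi(r)\le r^2-r$ and $|\varphi|\le3\tau$. Let $\zeta(r)=(r-1)^2$ for $r\le4$, and $\zeta(r)=2\min(r,\tau)$ for $r>4$. Checking the three ranges of $r$ gives

$$\varphi(r)-(r-1)\ge\zeta(r)-r\,\mathbf 1[r>\tau],\qquad\varphi(r)^2\le5\tau\zeta(r).$$

The entries of $R_i$ are rational in $M$ and bounded on safe matrices. So the block-diagonal matrices $\bigoplus_i\varphi(R_i)$ form a $d^2$-tame family. Put $Q=\sum_r\zeta(r)$. By (5) and (2), the slope is at least

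$$Q-\sum_{r>\tau}r-C\sqrt{\tau Qd^2L}-C\tau d^2L\ \ge\ \frac Q2-\sum_{r>\tau}r-C'\tau d^2L .$$

Finally, $Q\ge\mathrm{Lo}(M)/4$. ∎

With $\tau=4d$ the sum over large ratios is empty. Thus, with high probability, every safe $M$ satisfies

$$
\langle\nabla\ell(M),M-\Sigma\rangle\ge\tfrac18\mathrm{Lo}(M)-Cd^3L. \tag{6}
$$

### 4.2 Anchored Matrices

We now improve (6) when most of each block is already known. Let $m=\lceil\sqrt d\rceil$.

**Definition 4.2.** An *anchor* for $A_i$ is a matrix $B_i$ with at least $k_i-m$ rows, all in the row space of $A_i$, such that $\|B_i\Sigma B_i^\top-I\|_F\le1/10$.

Suppose that each $A_i$ has an anchor, fixed independently of $\mathbf g$. The vector $\xi_i=B_iX_i$ can be computed from $y_i$. Define two convex functions of $M\succ0$:

$$
a_i(M)=\|B_iMB_i^\top-I\|_F^2,\qquad
e_i(M)=y_i^\top(A_iMA_i^\top)^{-1}y_i+\xi_i^\top(B_iMB_i^\top-2I)\xi_i .
$$

Define $E_i^0\subseteq E_i$ and $R_i^0$ like $E_i$ and $R_i$, with $B_i$ in place of $A_i$. Put $R_i^1=R_i-R_i^0$. The matrices $\tilde M^{1/2}R_i^0\tilde M^{1/2}$ and $\tilde M^{1/2}R_i\tilde M^{1/2}$ are orthogonal projections onto nested subspaces. Therefore $R_i^j\succeq0$ and $R_i^j\tilde MR_i^j=R_i^j$ for $j=0,1$. With $W=B_iMB_i^\top$,

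$$
e_i(M)=g_i^\top R_i^1g_i+\xi_i^\top(W+W^{-1}-2I)\xi_i\ \ge\ g_i^\top R_i^1g_i . \tag{7}
$$

At $M=\Sigma$, this is a positive semidefinite form in $g_i$ with trace at most $m+1/100$. By Fact 2.2, with high probability

$$
a_i(\Sigma)\le\tfrac1{100}\quad\text{and}\quad e_i(\Sigma)\le b:=C\sqrt d\,L\qquad\text{for all }i. \tag{8}
$$

Call $M$ *anchored* if $a_i(M)\le1/16$ and $e_i(M)\le2b$ for all $i$. The first condition implies

$$
x^\top\tilde Mx\le2\|x\|^2\ \text{ for all }x\in E_i^0,\qquad\|R_i^0\|\le2. \tag{9}
$$

Set $\varepsilon=1/(300b)$ and $\tau_0=24/\varepsilon$, so that $\tau_0=O(\sqrt d\,L)$.

**Lemma 4.3.** *With high probability, every safe and anchored $M$ satisfies $\sum_{r>\tau_0}r\le Cd^{5/2}L^3$.*

*Proof.* Fix a level $s=2^j\tau_0\le2d$ with $j\ge0$. Let $\nu_i$ be the number of ratios on $A_i$ that are at least $s$, and let $\nu=\sum_i\nu_i$. There are $O(L)$ levels. It therefore suffices to show that, with probability $1-O(n^{-3})$, every safe and anchored $M$ has $s\nu\le Cd^{5/2}L^2$.

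We construct a test matrix $J$ with $\|J\|_F^2\ge\nu$ that has a short description. The short description forces $\|J\mathbf g\|$ to be large, while anchoring forces it to be small. We write $\Pi_V$ for the orthogonal projection onto $V$.

*Step 1: a small subspace of each $E_i$.* Let $\rho=\varepsilon s/24\ge1$ and $q=\min(d,\lfloor2d/\rho\rfloor)$. Let $V$ be spanned by eigenvectors for the $q$ smallest eigenvalues of $\tilde M$. Since $\mathrm{tr}\,\tilde M^{-1}\le2d$, all other eigenvalues exceed $1/\rho$. Hence

$$\Pi_{V^\perp}\prec\rho\tilde M .$$

This strict inequality survives a small perturbation of $V$. We may therefore also assume that $\Pi_{E_i^0}V$ has dimension $\min(q,\dim E_i^0)$ for every $i$.

Let $F_i$ be the orthogonal complement of $E_i^0\cap V^\perp$ in $E_i$. It is the orthogonal sum of $E_i\cap(E_i^0)^\perp$ and $\Pi_{E_i^0}V$, so $\dim F_i\le m+q$.

The space $E_i$ has a $\nu_i$-dimensional subspace on which $w^\top\tilde Mw\le\|w\|^2/s$. Write such a vector as $w=f+x$, with $f\in F_i$ and $x\in E_i^0\cap V^\perp$. Then

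$$\|x\|^2\le\|\Pi_{V^\perp}w\|^2\le(\rho/s)\|w\|^2,$$

so $\|f\|^2\ge\|w\|^2/2$. By (9),

$$f^\top\tilde Mf\le2w^\top\tilde Mw+2x^\top\tilde Mx\le\frac{2+4\rho}{s}\|w\|^2\le\frac{\varepsilon}{2}\|f\|^2 .$$

The map $w\mapsto f$ is injective. Thus this inequality holds on a $\nu_i$-dimensional subspace of $F_i$.

*Step 2: a sketch of $\tilde M$.* Apply Fact 2.5 to the subspaces $\tilde M^{1/2}F_i$. It yields a matrix $Z=\tilde M^{1/2}\Omega$ with $O(m+q+L)$ columns such that

$$
\tfrac12f^\top\tilde Mf\le\|Z^\top f\|^2\le2f^\top\tilde Mf\qquad\text{for all }i\text{ and }f\in F_i. \tag{10}
$$

Let $\psi$ equal $0$ on $[0,\frac14]$, equal $1$ on $[\frac12,1]$, and be linear in between. Define

$$
K_i=\varepsilon\,\Pi_{F_i}\big(\varepsilon I+\Pi_{F_i}ZZ^\top\Pi_{F_i}\big)^{-1}\Pi_{F_i},\qquad J_i=\psi(K_i),\qquad J=\bigoplus_iJ_i .
$$

An eigenvalue $\sigma$ of the compression of $ZZ^\top$ to $F_i$ gives the eigenvalue $\varepsilon/(\varepsilon+\sigma)$ of $K_i$. By Step 1 and (10), at least $\nu_i$ of them have $\sigma\le\varepsilon$. The range of $J_i$ involves only those with $\sigma\le3\varepsilon$. Using (10) again,

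$$
\|J\|_F^2\ge\nu,\qquad J_i\tilde MJ_i\preceq6\varepsilon J_i^2,\qquad K_i\tilde MK_i\preceq2\varepsilon I. \tag{11}
$$

*Step 3: a lower bound.* Identify $V$ with a $d\times q$ basis matrix. If $q\le\dim E_i^0$, the projection onto $\Pi_{E_i^0}V$ is $\Pi_{E_i^0}V(V^\top\Pi_{E_i^0}V)^{-1}V^\top\Pi_{E_i^0}$. Otherwise it is $\Pi_{E_i^0}$. So the entries of $K_i$ are rational in $(V,Z)$, have degree $\mathrm{poly}(d)$, and are bounded by $1$. The possible matrices $J$ therefore form a $v$-tame family, where

$$v=O\big(d(m+q+L)\big)=O\big(d^{3/2}+dL+d^2b/s\big).$$

By (1),

$$
\|J\mathbf g\|^2\ge\tfrac12\|J\|_F^2-CvL. \tag{12}
$$

*Step 4: an upper bound.* The range of $J_i$ lies in $E_i$, where $R_i\tilde M$ acts as the identity. Hence

$$J_i=J_i\tilde MR_i=J_i\tilde MR_i^0+J_i\tilde MR_i^1.$$

For the second term, (11), (7) and $e_i(M)\le2b$ give

$$\|J_i\tilde MR_i^1g_i\|^2\le6\varepsilon\|J_i\|^2\,g_i^\top R_i^1g_i\le12\varepsilon b\,\|J_i\|_F^2 .$$

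For the first term, let $Y=\bigoplus_iJ_i\tilde MR_i^0$. By (9) and (11), $\|Y\|^2\le12\varepsilon$ and $\|Y\|_F^2\le12\varepsilon\|J\|_F^2$.

Let $(V,Z,M)$ range over all triples constructed above from safe matrices $M$ with every $a_i(M)\le1/16$. This set does not depend on $\mathbf g$. The $i$-th block of $Y$ is $\chi(K_i)\cdot K_i\tilde MR_i^0$, where $\chi(x)=\psi(x)/x$ is Lipschitz. The matrix $K_i\tilde MR_i^0$ is rational in $(V,Z,M)$, and has norm at most $1$ by (9) and (11). So the possible matrices $Y$ form a $(v+d^2)$-tame family, and (1) gives

$$\|Y\mathbf g\|^2\le24\varepsilon\|J\|_F^2+C\varepsilon(v+d^2)L+1 .$$

Combining the two terms,

$$
\|J\mathbf g\|^2\le(24\varepsilon b+48\varepsilon)\|J\|_F^2+C\varepsilon(v+d^2)L+2. \tag{13}
$$

*Step 5: comparison.* We have $24\varepsilon b+48\varepsilon\le1/4$. So (11), (12) and (13) give $\nu\le CL(v+\varepsilon d^2)$. Since $s\le2d$,

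$$s\nu\le CL\big(d^{5/2}+d^2L+d^2b+d^3/b\big)\le Cd^{5/2}L^2. \qquad∎$$

Now apply Lemma 4.1 with $\tau=\tau_0$. With high probability, every safe and anchored $M$ satisfies

$$
\langle\nabla\ell(M),M-\Sigma\rangle\ge\tfrac18\mathrm{Lo}(M)-Cd^{5/2}L^3. \tag{14}
$$

## 5 Preconditioning

### 5.1 Damped Descent

The bounds of Section 4 apply only to safe matrices. We need a descent method that stays safe without knowing $\Sigma$. We use the objective

$$\Phi(M)=\ell(M)+\Psi(M)+\frac{\mathrm{tr}\,M}{\kappa}-\lambda\log\det M$$

in one of two modes.

- In the *plain* mode, $\lambda=Cd^2L$ and $\Psi=0$.
- In the *anchored* mode, $\lambda=Cd^{3/2}L^3$ and $\Psi(M)=n^3\sum_i\big[(a_i(M)-\frac1{100})_+^2+(e_i(M)-b)_+^2\big]$.

> **Algorithm 2: $\mathrm{Descend}(M_0)$**
>
> Set $M=M_0$ and $\eta=(n\log\kappa)^{-C}$. Repeat the following on one fixed batch.
>
> 1. Let $G=-M^{1/2}\,\nabla\Phi(M)\,M^{1/2}$. If $\|G\|_F\le\lambda$, return $M$.
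> 2. Let $G'=G-\frac{\mathrm{tr}\,G}{2d}I$.
> 3. Replace $M$ by $M^{1/2}(I-\eta G')^{-1}M^{1/2}$.

For $\Phi=\ell$, the EM update is $M^{1/2}(I+G/n)M^{1/2}$. To first order, then, Algorithm 2 is penalized EM with a short step whose scalar component is halved.

**Theorem 5.1.** *Suppose that $M_0$ is safe and $\mathrm{tr}\,M_0\le\kappa(n\log\kappa)^{O(1)}$. In the anchored mode, suppose also that $B_iM_0B_i^\top\preceq4I$ for all $i$. With high probability, Algorithm 2 stops after $\mathrm{poly}(n,\log\kappa)$ steps and returns a safe matrix $U$ with*

$$\mathrm{Lo}(U)\le40\lambda d,\qquad\mathrm{tr}\,U\le\kappa(n\log\kappa)^{O(1)}.$$

*Proof.* We work on the event that $\|\mathbf g\|^2\le n^3$ and (6) holds. In the anchored mode we also assume (8) and (14).

*The slope of $\Phi$.* Let $M$ be safe. The penalty $\Psi$ is convex and $\Psi(\Sigma)=0$, so $\langle\nabla\Psi(M),M-\Sigma\rangle\ge\Psi(M)\ge0$. We claim that

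$$\langle\nabla(\ell+\Psi)(M),M-\Sigma\rangle\ge\tfrac18\mathrm{Lo}(M)-(\lambda-1)d .$$

In the plain mode this follows from (6). In the anchored mode it follows from (14) if $M$ is anchored. If $M$ is not anchored, then $\Psi(M)\ge n^3/400\ge Cd^3L$, and the claim again follows from (6).

Put $P=M^{-1/2}\Sigma M^{-1/2}$ and $u=2d-\mathrm{tr}\,P\ge0$. The trace term of $\Phi$ contributes at least $-d$ to the slope, and the barrier contributes $\lambda(\mathrm{tr}\,P-d)$. Therefore

$$
\langle G,P-I\rangle=\langle\nabla\Phi(M),M-\Sigma\rangle\ge\tfrac18\mathrm{Lo}(M)-\lambda u. \tag{15}
$$

*Safety.* Let $u'$ be the value of $u$ after one step. By (15), $\langle G,P\rangle\ge\mathrm{tr}\,G-\lambda u$, so

$$
u'=u+\eta\langle G,P\rangle-\eta\,\frac{\mathrm{tr}\,G}{2d}(2d-u)\ \ge\ u\Big(1+\eta\,\frac{\mathrm{tr}\,G}{2d}-\eta\lambda\Big).
$$

Thus the next iterate is safe provided that $\eta(\|G\|_F+\lambda)\le1/2$.

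*Termination.* Write "poly" for $(n\log\kappa)^{O(1)}$. A safe $M$ satisfies $M\succeq I/(2d\kappa)$, so $\ell(M)\ge-nd\log(2d\kappa)$. Also, $\mathrm{tr}\,M/(2\kappa)-\lambda\log\det M\ge-\lambda d\log(2\lambda\kappa)$. Hence

$$
\Phi(M)\ge\Psi(M)+\frac{\mathrm{tr}\,M}{2\kappa}-\mathrm{poly}. \tag{16}
$$

Safety also gives $y_i^\top(A_iMA_i^\top)^{-1}y_i\le2d\|g_i\|^2$. Together with the hypotheses, this shows $\Phi(M_0)\le\mathrm{poly}$.

Consider a safe $M$ with $\Phi(M)\le\Phi(M_0)$. By (16), $\mathrm{tr}\,M/\kappa$ is at most poly, and in the anchored mode so is every $\|B_iMB_i^\top\|$. For symmetric $\Delta$ with $\|\Delta\|\le1/2$, let

$$f(\Delta)=\Phi\big(M^{1/2}(I+\Delta)^{-1}M^{1/2}\big),$$

so that $\nabla f(0)=G$.

Up to a constant, the $i$-th likelihood term of $f$ is $\log\det W_i+z_i^\top W_i^{-1}z_i$. Here $\|z_i\|^2\le2d\|g_i\|^2$, and $W_i$ is a compression of $(I+\Delta)^{-1}$, so its spectrum lies in $[2/3,2]$. The barrier is $\lambda\log\det(I+\Delta)$ plus a constant. The remaining terms are built from $z_i^\top W_i^{-1}z_i$ and from polynomials of degree at most two in $(I+\Delta)^{-1}$ with coefficients at most poly, using the function $x\mapsto x_+^2$.

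It follows that for some $\Lambda=\mathrm{poly}$ with $\Lambda\ge\lambda$, the gradient $\nabla f$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz, in Frobenius norm. Choose the exponent in $\eta$ so that $\eta\le1/(4\Lambda)$. Then the step preserves safety.

Since $(\mathrm{tr}\,G)^2\le d\|G\|_F^2$, we have $\langle G,G'\rangle\ge\frac12\|G\|_F^2$. Also $\|G'\|_F\le\|G\|_F$. Therefore each step satisfies

$$f(-\eta G')\le f(0)-\tfrac\eta4\|G\|_F^2\le f(0)-\tfrac\eta4 .$$

By induction all iterates are safe and have $\Phi(M)\le\Phi(M_0)$. By (16), the algorithm stops after poly steps and its output obeys the trace bound.

*Accuracy.* At the output, $\langle G,P-I\rangle\le\lambda(\mathrm{tr}\,P+d)\le3\lambda d$ and $u\le2d$. Now (15) gives $\mathrm{Lo}(U)\le40\lambda d$. ∎

The guarantee transfers to new patterns.

**Lemma 5.2.** *Fix a set $\mathcal G$ of patterns and an integer $j\ge0$. With high probability over a batch, every $M\succ0$ satisfies*

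$$\mathcal D\{A\in\mathcal G:\mathrm{lo}(A;M)>j\}\le\frac{2}{(j+1)n}\sum_{i:A_i\in\mathcal G}\mathrm{lo}(A_i;M)+\frac{Cd^2L}{n}.$$

*Proof.* By Descartes' rule of signs, the number of negative eigenvalues of the symmetric matrix $A(2\Sigma-M)A^\top$ is determined by the signs of the coefficients of its characteristic polynomial. These are at most $d$ polynomials of degree at most $d$ in $M$. Apply Facts 2.3 and 2.4, and bound the empirical frequency by Markov's inequality. ∎

### 5.2 Combining the Two Descents

The plain descent leaves few patterns with more than $m$ loose directions. Refinement then provides anchors for the other patterns.

> **Algorithm 3: $\mathrm{Precondition}$**
>
> 1. On a new batch, compute $U_1=\mathrm{Descend}(\kappa I)$ in the plain mode.
> 2. Let $(S,\mathcal G)=\mathrm{Refine}(U_1)$, and write $N(A)=A(S+\theta U_1)A^\top$.
> 3. For $A\in\mathcal G$, take a basis $(c_j)$ that is orthonormal for $N(A)$ and orthogonal for $AU_1A^\top$. Discard the vectors with $c_j^\top AU_1A^\top c_j>4$. Let $B(A)$ have the remaining $c_j^\top A$ as its rows. Let $\mathcal G'$ be the set of $A\in\mathcal G$ for which at most $m$ vectors were discarded.
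> 4. Draw a new batch and keep the samples with $A_i\in\mathcal G'$. Return $U=\mathrm{Descend}(U_1)$, run in the anchored mode with $B_i=B(A_i)$.

**Theorem 5.3.** *On an event of high probability, Algorithm 3 runs in time $\mathrm{poly}(n,\log\kappa)$ and returns a safe matrix $U$. With the expectation restricted to this event,*

$$\mathbb E\,\mathcal D\{A:\mathrm{lo}(A;U)>0\}\le\frac{Cd^{5/2}L^3}{n}.$$

*Proof.* The matrix $\kappa I$ is safe. By Theorem 5.1 and Lemma 5.2 with $j=m$, the matrix $U_1$ is safe and

$$
\mathcal D\{A:\mathrm{lo}(A;U_1)>m\}\le Cd^{5/2}L/n. \tag{17}
$$

Let $\mathcal X$ be the exceptional set of Theorem 3.1. Fix $A\in\mathcal G\setminus\mathcal X$ and let $B=B(A)$. By construction, $B(S+\theta U_1)B^\top=I$ and $BU_1B^\top\preceq4I$. Since $\delta(A)\le1/100$,

$$\|B\Sigma B^\top-I\|_F\le\|B(S-\Sigma)B^\top\|_F+\theta\|BU_1B^\top\|_F\le\frac1{50}+\frac{4\sqrt d}{n^2}\le\frac1{10}.$$

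So $B(A)$ is an anchor for every $A\in\mathcal G'\setminus\mathcal X$.

On the span of the discarded vectors, $A\Sigma A^\top\preceq2N(A)\prec\frac12AU_1A^\top$. Hence at most $\mathrm{lo}(A;U_1)$ vectors are discarded. By (17) and Theorem 3.1, the complement of $\mathcal G'$ has expected mass at most $Cd^{5/2}L^3/n$.

With high probability the last batch avoids $\mathcal X$. Its anchors depend only on its patterns and on earlier batches, so they are independent of its vectors $g_i$. Theorem 5.1 therefore applies. It shows that $U$ is safe and that $\mathrm{Lo}(U)\le Cd^{5/2}L^3$ on the kept samples. Lemma 5.2, applied to $\mathcal G'$ with $j=0$, completes the proof. ∎

## 6 The Estimator

We refine the output of the preconditioner, and then project so that the estimate is positive definite.

> **Algorithm 4: $\mathrm{Estimate}$**
>
> 1. Let $U=\mathrm{Precondition}$ and $(S,\mathcal G)=\mathrm{Refine}(U)$.
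> 2. Define $Q_A(\Delta)=\|\Delta\|_{A,S+\theta U}^2$ for $A\in\mathcal G$, and $Q_A=0$ otherwise.
> 3. Draw a new batch. Return a matrix $\hat M$ that minimizes $\sum_iQ_{A_i}(M-S)$ over $\kappa^{-1}I\preceq M\preceq\kappa I$, to within additive error $1$.
>
> If any step is undefined or exceeds its time bound, return $I$.

**Theorem 6.1.** *Algorithm 4 uses $O(nL)$ samples and runs in time $\mathrm{poly}(n,\log\kappa)$. Let $\mathrm{err}(A)=\|\hat M-\Sigma\|_{A,\Sigma}$. There is a random set $\mathcal B$ of patterns such that*

$$
\mathbb E\,\mathcal D(\mathcal B)\le\frac{Cd^{5/2}L^3}{n},\qquad
\mathbb E\int_{\mathcal B^c}\min(1,\mathrm{err}^2)\,d\mathcal D\le\frac{Cd^2L^2}{n}.
$$

*Proof.* Work on the events of Theorems 5.3 and 3.1, and assume that the last batch avoids the exceptional set $\mathcal X$ of the last refinement. If any of these fails, let $\mathcal B$ contain all patterns, which costs $O(1/n)$. Otherwise let

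$$\mathcal B=\mathcal G^c\cup\mathcal X\cup\{A:\mathrm{lo}(A;U)>0\}.$$

The first bound follows from those two theorems. Step 3 is a convex program whose coefficients are at most $\mathrm{poly}(n,\kappa)$, so the ellipsoid method solves it in the stated time.

The matrix $\Sigma$ is feasible in Step 3. By the triangle inequality,

$$\sum_iQ_{A_i}(\hat M-\Sigma)\le4\sum_iQ_{A_i}(S-\Sigma)+2 .$$

On $\mathcal G\setminus\mathcal X$ we have $Q_A(S-\Sigma)\le4\delta(A)^2$. By Theorem 3.1, the right side has expectation at most $Cd^2L^2$.

Each set $\{A:Q_A(M-\Sigma)>t\}$ is defined by one quadratic inequality in $(M,t)$. Apply Facts 2.3 and 2.4 to these sets and integrate over $t\in[0,1]$. With high probability,

$$\int\min\big(1,Q_A(\hat M-\Sigma)\big)\,d\mathcal D\le\frac2n\sum_iQ_{A_i}(\hat M-\Sigma)+\frac{Cd^2L}{n}.$$

Finally, let $A\notin\mathcal B$. Then $AUA^\top\preceq2A\Sigma A^\top$, so

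$$A(S+\theta U)A^\top\preceq2A(\Sigma+\theta U)A^\top\preceq4A\Sigma A^\top .$$

Hence $\mathrm{err}(A)^2\le16\,Q_A(\hat M-\Sigma)$, and the second bound follows. ∎

We now restore the mean. The following is the formal version of Theorem 1.1.

**Theorem 6.2.** *Let $X\sim\mathcal N(\mu,\Sigma)$ with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ and $\|\mu\|\le\kappa$, and let $\mathcal D$ be any distribution on subsets of $[d]$. From $O(n\log n)$ samples, in time $\mathrm{poly}(n,d,\log\kappa)$, one can compute $(\hat\mu,\hat\Sigma)$ with*

$$\mathbb E\,\mathrm{TV}_{\mathcal D}(\hat\mu,\hat\Sigma)\le C\left(\frac{d\log n}{\sqrt n}+\frac{d^{5/2}\log^3n}{n}\right).$$

*Proof.* Append an always-observed coordinate, indexed by $0$ and equal to $1$. Multiply each sample by an independent random sign $\sigma$. Writing $X=\mu+\Sigma^{1/2}g$, the resulting vector is

$$\begin{pmatrix}\Sigma^{1/2}&\mu\\0&1\end{pmatrix}\begin{pmatrix}\sigma g\\\sigma\end{pmatrix}.$$

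The coordinates of $(\sigma g,\sigma)$ are independent, centered and sub-Gaussian with unit variance. The matrix and its inverse have norm $\mathrm{poly}(\kappa)$. So Theorem 6.1 applies in dimension $d+1$. From its output define

$$\hat\mu=\hat M_{[d],0}/\hat M_{00},\qquad\hat\Sigma=\hat M_{[d],[d]}-\hat M_{00}\,\hat\mu\hat\mu^\top\succ0 .$$

Fix a pattern $S$, and let $e$ be the value of $\mathrm{err}$ on $S\cup\{0\}$. These formulas commute with restriction to $S$ and with invertible affine maps of $X_S$. Such maps change neither $e$ nor total variation distance, so we may assume that $\mu_S=0$ and $\Sigma_{SS}=I$.

The block of $\hat M$ is then within $e$ of the identity in Frobenius norm. If $e\le1/10$, this gives $\|\hat\mu_S\|\le2e$ and $\|\hat\Sigma_{SS}-I\|_F\le2e$. The Kullback–Leibler divergence between the two Gaussians is then $O(e^2)$. By Pinsker's inequality, their total variation distance is at most $C\min(1,e)$ in all cases. Average over $S$, and use Theorem 6.1 and Jensen's inequality. ∎

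### 6.1 Singular Covariances

When $\Sigma$ is singular, some observed coordinates may be exact linear functions of others. We recover these relations to any precision from the same number of samples. For $j\in S$, let $\hat w_{S,j}$ minimize $w^\top\hat Mw$ over vectors supported on $S$ with $w_j=1$. Then $\hat w_{S,j}^\top X$ is the error made in predicting $X_j$ from the rest of $X_S$.

**Corollary 6.3.** *Let $X\sim\mathcal N(0,\Sigma)$ with $0\preceq\Sigma\preceq\kappa I$, and let $\gamma\in(0,1)$. From $O(nL)$ samples, in time $\mathrm{poly}(n,\log(\kappa/\gamma))$, one can compute $\hat M$ such that the following holds outside a set of patterns of expected mass $Cd^{5/2}L^3/n$. Whenever $w$ is supported on $S$, has $w_j=1$ and satisfies $w^\top X=0$ almost surely,*

$$\mathbb E_X(\hat w_{S,j}^\top X)^2\le3\gamma\|w\|^2 .$$

*Proof.* Add independent $\mathcal N(0,\gamma)$ noise to every observed entry, and apply Theorem 6.1 to $\Sigma'=\Sigma+\gamma I$. By Markov's inequality, $\mathrm{err}\le1/2$ outside a set of the stated mass. For the remaining patterns, $\frac12\Sigma'_{SS}\preceq\hat M_{SS}\preceq\frac32\Sigma'_{SS}$. With $\hat w=\hat w_{S,j}$,

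$$\hat w^\top\Sigma\hat w\le2\hat w^\top\hat M\hat w\le2w^\top\hat Mw\le3w^\top\Sigma'w=3\gamma\|w\|^2. \qquad∎$$

For example, this applies when $\Sigma$ has rank $r$ and each sample reveals only $r+1$ coordinates.

## References

- [ABDS22] A. Ayme, C. Boyer, A. Dieuleveut, E. Scornet. Minimax rate of consistency for linear models with missing values. arXiv:2202.01463, 2022.
- [ABH+20] H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM*, 2020.
- [And73] T. W. Anderson. Asymptotically efficient estimation of covariance matrices with linear structure. *Ann. Statist.*, 1973.
- [BBL05] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.
- [BDGW25] A. Bhattacharyya, C. Daskalakis, T. Gouleakis, Y. Wang. Learning high-dimensional Gaussians from censored data. arXiv:2504.19446, 2025.
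- [BWY17] S. Balakrishnan, M. Wainwright, B. Yu. Statistical guarantees for the EM algorithm: from population to sample-based analysis. *Ann. Statist.*, 2017.
- [CGR+15] Y. Chung, A. Gelman, S. Rabe-Hesketh, J. Liu, V. Dorie. Weakly informative prior for point estimation of covariance matrices in hierarchical models. *J. Educ. Behav. Stat.*, 2015.
- [CLM+15] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- [CZ16] T. Cai, A. Zhang. Minimax rate-optimal estimation of high-dimensional covariance matrices with incomplete data. *J. Multivariate Anal.*, 2016.
- [DLR77] A. Dempster, N. Laird, D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *JRSS B*, 1977.
- [GJ95] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
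- [HMRW14] M. Hardt, R. Meka, P. Raghavendra, B. Weitz. Computational limits for matrix completion. *COLT*, 2014.
- [KLSU19] G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. *COLT*, 2019.
- [KMS+22] G. Kamath, A. Mouzakis, V. Singhal, T. Steinke, J. Ullman. A private and computationally-efficient estimator for unbounded Gaussians. *COLT*, 2022.
- [Lou14] K. Lounici. High-dimensional covariance matrix estimation with missing observations. *Bernoulli*, 2014.
- [LW12] P.-L. Loh, M. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.*, 2012.
- [Mur77] G. Murray. Contribution to the discussion of [DLR77]. *JRSS B*, 1977.
- [PBN16] D. Pimentel-Alarcón, N. Boston, R. Nowak. A characterization of deterministic sampling patterns for low-rank matrix completion. *IEEE J. Sel. Top. Signal Process.*, 2016.
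- [PR93] R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.
- [Rub76] D. Rubin. Inference and missing data. *Biometrika*, 1976.
- [RV13] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- [VPHK26] K. A. Verchand, A. Pensia, S. Haque, R. Kuditipudi. High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712, 2026.
- [War68] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
- [Wu83] C. F. J. Wu. On the convergence properties of the EM algorithm. *Ann. Statist.*, 1983.
- [ZUR17] P. Zwiernik, C. Uhler, D. Richards. Maximum likelihood estimation for linear Gaussian covariance models. *JRSS B*, 2017.
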